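\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\gc}{\gamma_c}

\begin{document}
\title{On the Sample Complexity of Robust Hellinger Testing\\ at Every Slack Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe samples from an unknown distribution that is at least $\gamma$ times closer, in squared Hellinger distance, to one of two given distributions than to the other, and we must identify the closer one. Modak, Balakrishnan and Suresh proved that on a continuous domain no finite sample size suffices in general when $\gamma<2+\sqrt2$. We determine the worst-case sample complexity on an alphabet of size $k$, up to universal constants, jointly in $k$, the slack factor $\gamma>1$, the distance between the two given distributions and the error probability. For every fixed $\gamma<2+\sqrt2$ it has order $k/\log k$, whereas the earlier construction gives a lower bound of order $\sqrt k$. The coefficient of $k/\log k$ vanishes like $(2+\sqrt2-\gamma)^3$. Around $2+\sqrt2$ there is a critical window of width $(k/\log k)^{-1/5}$, in which the sample complexity has order $(k/\log k)^{2/5}$. Above the window its order does not depend on $k$. In particular, the impossibility theorem extends to $\gamma=2+\sqrt2$ and no further.
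\end{abstract}

\section{Introduction}
In simple hypothesis testing we receive independent and identically distributed (i.i.d.) samples $X_1,\dots,X_m$ from a distribution $p$, known to be either $p_0$ or $p_1$, and must say which. The difficulty of this task is measured by the squared Hellinger distance
\[
H^2(p_0,p_1)=\tfrac12\|\sqrt{p_0}-\sqrt{p_1}\|_2^2 .
\]
If this distance is $h\le\frac12$, then order $\log(1/\delta)/h$ samples are necessary and sufficient to make both types of error at most $\delta$. The size of the domain plays no role.

\subsection{Robust Hypothesis Testing}
One atypical sample can decide the outcome of a likelihood ratio test. The classical remedy is to replace each hypothesis by a neighbourhood and to control the worst error over it. Huber~\cite{huber} did this for contamination neighbourhoods and found that the likelihood ratio should be clipped. Tests between Hellinger balls are treated by Birg\'e~\cite{birge}. Recently, Vallinayagam, Pensia and Jog~\cite{vpj} showed that a small change in the contamination level can change the sample complexity by a polynomial factor. In all these problems the hypotheses are convex, and the sample complexity is governed by their closest pair.

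\subsection{Robustness to imperfect modelling}
A different requirement is that the test select whichever of $p_0,p_1$ is closer to $p$, provided that it is closer by a slack factor $\gamma>1$. The resulting hypotheses need not be convex. Let $\gamma^*$ be the infimum of the slack factors for which finitely many samples suffice for every pair on every domain. For total variation $\gamma^*=3$, by the Scheff\'e test~\cite{dl} and the lower bound of Bousquet, Kane and Moran~\cite{bkm}. For $H^2$, tests were given by Baraud~\cite{baraud} and Suresh~\cite{suresh}, and the first of these yields $\gamma^*\le3+2\sqrt2$. The main theorem of Modak, Balakrishnan and Suresh~\cite[Theorem 2]{mbs} is
\[
\gamma^*\ \ge\ \gc:=\frac{\sqrt2}{\sqrt2-1}=2+\sqrt2 .
\]

On a finite alphabet every $\gamma>1$ can be achieved, because $p$ can be learned. The question is then how many samples it costs. The proof in~\cite{mbs} hides spikes of probability in random bins and conditions on no bin being sampled twice. With $k$ bins it gives a lower bound of order $\sqrt k$ for fixed $\gamma<\gc$, and an argument that excludes collisions cannot give more. In the other direction, the estimator of the Hellinger distance due to Han, Jiao and Weissman~\cite{hjw} gives an upper bound of order $k/\log k$ when the other parameters are fixed. Neither bound describes what happens near $\gc$.

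\subsection{Our work}
We determine the sample complexity for all values of the parameters (Theorem~\ref{thm:main}). For constant error probability, $H^2(p_0,p_1)\ge h$ and $K=k/\log k$, it has order
\[
\frac{(\gc-\gamma)^3}{(\gamma-1)^2}\cdot\frac Kh,\qquad
\frac{K^{2/5}}h,\qquad
\frac{1+(\gamma-\gc)^{-2}}h
\]
when $\gamma$ lies below, inside and above the window $|\gamma-\gc|\le K^{-1/5}$, respectively. We also obtain the optimal dependence on the error probability. Thus the lower bound of~\cite{mbs} improves from $\sqrt k$ to the optimal $k/\log k$. On the other hand, order $K^{2/5}/h$ samples already allow a slack factor strictly below $\gc$. On unrestricted domains our bounds show that $\gamma^*=\gc$, a question left open in~\cite{mbs}, and that the infimum is not attained (Corollary~\ref{cor:infinite}).

Several ingredients come from earlier work. Our hard instances keep the pattern of~\cite{bkm,mbs}, with one flat side and one spiky side. We replace the collision argument by moment matching~\cite{lns,cailow,vv}, in the form developed by Wu and Yang~\cite{wy1,wy2}, from whom we also take the use of Chebyshev polynomials and of a size-biasing change of measure. Our basic statistic is a clipped version of $(\sqrt{p_0}-\sqrt{p_1})/(\sqrt{p_0}+\sqrt{p_1})$, a function used by Baraud and Birg\'e~\cite{bb} and in~\cite{mbs}. Near $\gc$ we add a penalty for spikes, estimated by an alternating series in the spirit of~\cite{osw}. Far below $\gc$ we use the trigonometric approximation idea of Lepski, Nemirovski and Spokoiny~\cite{lns}. Tradeoffs between tolerance and sample size for testing a single reference distribution were obtained by Canonne, Jain, Kamath and Li~\cite{cjkl} and by Kania, Manole, Wasserman and Balakrishnan~\cite{kmwb}.

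\subsection{Notation and Convention}
We write $[k]=\{1,\dots,k\}$ and $u_+=\max\{u,0\}$. Norms and inner products are those of $\ell_2$, and $TV$ is total variation distance. Recall that $H^2\le TV\le\sqrt{2H^2}$, and that $H^2$ is jointly convex and subadditive over products. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants. Tests may be randomized.

\section{Problem Setup}\label{sec:setup}
Fix distinct distributions $p_0,p_1$ and a slack factor $\gamma>1$. From i.i.d.\ samples of $p$ we must decide between
\begin{align*}
H_0&:\ \gamma H^2(p,p_0)\le H^2(p,p_1),\\
H_1&:\ \gamma H^2(p,p_1)\le H^2(p,p_0).
\end{align*}
The error of a test is the supremum, over all $p$ in either hypothesis, of the probability of a wrong decision. As in~\cite{mbs}, the class $\{p_0,p_1\}$ is \emph{$\gamma$-robustly testable} if every positive error level can be reached with finitely many samples.

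Let $m^*=m^*(k,\gamma,h,\delta)$ be the least $m$ such that every pair on $[k]$ with $H^2(p_0,p_1)\ge h$ has a test with $m$ samples and error at most $\delta$. Throughout, we put
\[
d=\lceil\ln(1/\delta)\rceil,\qquad \kappa=\max\{k/d,\,e\},\qquad K=\frac{\kappa}{\ln\kappa},\qquad \rho=1-\frac1\gamma .
\]

\begin{theorem}\label{thm:main}
For all $k\ge3$, $\gamma>1$, $0<h\le\frac12$ and $0<\delta\le\frac13$,
\[
m^*\asymp\frac dh\,\Phi,\qquad\text{where}\qquad
\Phi=\begin{cases}
\dfrac{(\gc-\gamma)^3}{(\gamma-1)^2}\,K & \text{if } \gamma<\gc-K^{-1/5},\\[3mm]
K^{2/5} & \text{if } |\gamma-\gc|\le K^{-1/5},\\[1mm]
1+(\gamma-\gc)^{-2} & \text{if } \gamma>\gc+K^{-1/5}.
\end{cases}
\]
\end{theorem}

Note that $d\ge2$ and $K\ge e$. Since $\ln K\ge\frac12\ln\kappa$, we also have
\begin{equation}\label{eq:kK}
k/\ln K\le 2dK .
\end{equation}

We write $a=\sqrt{p_0}$, $b=\sqrt{p_1}$ and $y=\sqrt p$, usually omitting the argument $x$, and set
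\[
D_0=\|y-a\|^2,\qquad D_1=\|y-b\|^2,\qquad \Delta=\|a-b\|\ge\sqrt{2h}.
\]
We always have $D_0+D_1\ge\Delta^2/2$, and under $H_0$ we have $D_0\le(D_0+D_1)/(1+\gamma)$. Hence, under $H_0$,
\begin{equation}\label{eq:margin}
D_1-\beta D_0\ge\frac{\gamma-\beta}{2(1+\gamma)}\,\Delta^2\qquad\text{for }1\le\beta\le\gamma .
\end{equation}
Under $H_0$ the triangle inequality also gives $(\sqrt\gamma-1)\sqrt{D_0}\le\Delta$, so
\begin{equation}\label{eq:D0}
D_0\le2\Delta^2\qquad\text{if }\gamma\ge3 .
\end{equation}

\section{Upper Bound on $m^*$}\label{sec:upper}
We give three tests. Each declares $H_0$ exactly when a statistic $T$ is positive, and each $T$ changes sign when $p_0$ and $p_1$ are exchanged. It therefore suffices to bound $\Pr(T\le0)$ under $H_0$.

The second and third tests draw $\Pois(n)$ samples, so that the counts $N_x\sim\Pois(np(x))$ are independent. Since $\Pr(\Pois(n)>2n)\le e^{-n/3}$, such a test with $n\ge6d$ and error $\delta/2$ yields a test with $\lceil2n\rceil$ samples and error $\delta$.

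\subsection{A linear test above the window}
We begin with a pointwise inequality. The first test uses only that $R\ge0$, while the second uses the three separate bounds.

\begin{lemma}\label{lem:point}
There are antisymmetric functions $w(a,b)$ and $v(a,b)$ of $a,b\ge0$, with $|w|\le3$, $(a+b)|w|\le5|a-b|$ and $|v|\le C(a^2+b^2)$, such that for all $y\ge0$
\[
R:=wy^2+v-(y-b)^2+\gc(y-a)^2\ \ge\
\begin{cases}
4(y-z)^2&\text{if }a>8b,\\
by&\text{if }b>8a,\\
(a-b)^2/12&\text{otherwise.}
\end{cases}
\]
In the first case $z=z(a,b)>0$ satisfies $0.46a^2\le z^2\le a^2/2$. In the first two cases $|w|>1$.
\end{lemma}
\begin{proof}
If $a=b=0$, take $w=v=0$. Otherwise let $A=(\gc a-b)_+$, $B=(\gc b-a)_+$ and
\[
z=\frac{A+B}{2(\gc-1)},\qquad w=\frac{A-B}{2z},\qquad v=\frac{(A-B)z-(\gc+1)(a^2-b^2)}2 .
\]
Then $|w|\le\gc-1$ and $w+\gc-1=A/z$. Completing the square gives
\begin{equation}\label{eq:square}
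R=\frac Az(y-z)^2+2(b-\gc a)_+\,y+g,\qquad g=\frac{\gc-1}2\,(a^2+b^2-2z^2).
\end{equation}
To bound the symmetric quantities $g$ and $|w|$, assume $a\ge b$. If $a\le\gc b$, then
\[
z=\frac{a+b}2,\qquad g=\frac{\gc-1}4(a-b)^2,\qquad w=(\gc+1)\frac{a-b}{a+b}.
\]
If $a>\gc b$, the identity $2(\gc-1)=\sqrt2\,\gc$ gives
\[
z=\frac{a-b/\gc}{\sqrt2},\qquad g\ge\frac{\gc-1}{\gc}\,ab=\frac{ab}{\sqrt2},\qquad w=\gc-1\le(\gc+1)\frac{a-b}{a+b}.
\]
This proves the claims about $w$ and shows that $g\ge0$ always. Since $8\sqrt2<12$, it also shows that $g\ge(a-b)^2/12$ in the third case of the lemma.

If $a>8b$, then $A/z=2(\gc-1)\ge4$, and the last formula for $z$ gives the stated range. If $b>8a$, then $2(b-\gc a)\ge b$. All three bounds now follow from \eqref{eq:square}.
\end{proof}

We apply the lemma at each symbol $x$ and write $w(x),v(x),R(x)$ for the resulting values. Summing over $x$,
\begin{equation}\label{eq:mean}
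\sum_x(wp+v)=D_1-\gc D_0+\sum_xR .
\end{equation}
Moreover $|w|y\le5|a-b|+3|y-a|$. Under $H_0$ with $\gamma\ge3$, \eqref{eq:D0} therefore gives
\begin{equation}\label{eq:var}
\sum_xw^2p\le(5+3\sqrt2)^2\Delta^2\le100\Delta^2 .
\end{equation}

\begin{proposition}\label{prop:linear}
If $\gamma>\gc$, then $m^*\lesssim\frac dh\left(1+(\gamma-\gc)^{-2}\right)$. The same number of samples suffices on an arbitrary domain.
\end{proposition}
\begin{proof}
Let $T=\frac1m\sum_{i=1}^mw(X_i)+\sum_xv(x)$ and $\tau=\frac{\gamma-\gc}{2(1+\gamma)}\le\frac12$. Under $H_0$, \eqref{eq:margin} and \eqref{eq:mean} give $\E T\ge\tau\Delta^2$. By \eqref{eq:var}, the bound $|w|\le3$ and Bernstein's inequality, $\Pr(T\le0)\le\exp(-cm\tau^2\Delta^2)$. Finally, $\tau^{-2}\asymp1+(\gamma-\gc)^{-2}$.

On a general domain, replace sums by integrals against a measure dominating $p$, $p_0$ and $p_1$. The test does not depend on this measure, because $w$ and $v$ are homogeneous of degrees $0$ and $2$ in $(a,b)$.
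\end{proof}

\subsection{A penalty for spikes near the window}
Where $b>8a$, the gain $by$ in Lemma~\ref{lem:point} is small compared with the mass $y^2$ only if $y\gg b$, that is, only if $p$ has a spike. To detect spikes we estimate a function of $p(x)$ that is quadratic up to a chosen scale and linear beyond it. The estimator may fluctuate much more than a Poisson count, but the excess is controlled by its own mean.

\begin{lemma}\label{lem:spike}
Let $L\ge1$, $\Lambda=e^L$ and $\theta\ge1/L$. There is a function $f_\theta$ on the nonnegative integers such that, for every $\lambda\ge0$ and $N\sim\Pois(\lambda)$, the mean $F=\E f_\theta(N)$ satisfies
\begin{equation}\label{eq:F}
\tfrac1{14}\,\lambda\min\{\lambda/\theta,1\}\le F\le\lambda\min\{\lambda/\theta,1\},
\end{equation}
and
\begin{equation}\label{eq:mgf}
\ln\E e^{s(f_\theta(N)-F)}\le Cs^2(\lambda+\Lambda^2F)\qquad\text{for }|s|\le1/\Lambda .
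\end{equation}
\end{lemma}
\begin{proof}
Let $f(0)=0$ and $f(j)=\frac j2(1-\alpha_{j-1})$ for $j\ge1$, where
\[
\alpha_j=(1-1/\theta)^j\quad\text{if }\theta>1,\qquad\qquad
\alpha_j=\frac{(-1/\theta)^j\,j!}{(2j+1)!}\quad\text{if }\theta\le1 .
\]
Then $f(1)=0$ and $F=\frac\lambda2(1-\E\alpha_N)$. Put $u=\lambda/\theta$. If $\theta>1$, then $\E\alpha_N=e^{-u}$, and \eqref{eq:F} follows. If $\theta\le1$, then $\E\alpha_N=e^{-\lambda}S$ with $S=\sin\sqrt u/\sqrt u$. We have $0\le S\le1-u/6+u^2/120$ for $u\le1$, and $|S|\le\sin1<6/7$ for $u\ge1$. Hence $1-e^{-\lambda}S\ge\frac17\min\{u,1\}$. Also $1-e^{-\lambda}S\le\min\{\lambda+u/6,2\}\le2\min\{u,1\}$. This proves \eqref{eq:F}.

Next we bound the increments of $f$ at $j\ge1$. If $\theta>1$ and $\beta=1-1/\theta$, then
\[
2\big(f(j+1)-f(j)\big)=1-\beta^j+j\beta^{j-1}(1-\beta)\in[0,2],
\]
so $f$ is $1$-Lipschitz. If $\theta\le1$, then $(j+1)|\alpha_j|\le L^j/j!$. Thus $2|f(j+1)-f(j)|\le1+e^L$, and $f$ is $\Lambda$-Lipschitz.

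Let $N'$ be an independent copy of $N$. For any $\ell$-Lipschitz function $\varphi$ and $|s|\ell\le1$, Jensen's inequality and symmetry give
\begin{equation}\label{eq:lip}
\E e^{s(\varphi(N)-\E\varphi(N))}\le\E\cosh\big(s\ell(N-N')\big)=e^{2\lambda(\cosh(s\ell)-1)}\le e^{2\lambda s^2\ell^2}.
\end{equation}
This proves \eqref{eq:mgf} when $\theta>1$. It also does so when $\theta\le1\le\lambda$, because then $\lambda\le14F$. In the remaining case $\theta\le1$ and $\lambda<1$. Here we use $|f(N)|\le\Lambda(N-1)_+$ and Taylor's formula to get
\[
\E e^{sf(N)}\le1+sF+\tfrac12s^2\Lambda^2\,\E[N(N-1)e^N]\le\exp(sF+Cs^2\Lambda^2\lambda^2).
\]
Since $\lambda^2\le14F$ in this case, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:near}
Let $t=\max\{64(\gc-\gamma),K^{-1/5}\}$. If $t\le\frac1{100}$, then $m^*\lesssim dt^3K/h$.
\end{proposition}
\begin{proof}
Let $L=\frac1{10}\ln K$. Then $L\ge1$, $\Lambda^{-2}=K^{-1/5}\le t$ and $\gamma\ge3$. Take $n=C_0dt^3K/h$ with a large constant $C_0$. As $t^3K\ge1$, we have $n\ge6d$.

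Put $\mu=\max\{a,b\}$ and $\theta_x=n\mu^2/(28t^3)$. Call a symbol \emph{lopsided} if $a>8b$ or $b>8a$, and \emph{active} if it is lopsided and $\theta_x\ge1/L$. Let $\epsilon_x$ be the sign of $a-b$ at active symbols, and $0$ elsewhere. The statistic is
\[
T=\sum_x\Big(\frac{wN_x}n+v\Big)+\sum_{x\text{ active}}\epsilon_x\Big[t\Big(\frac{N_x}n-\frac{\mu^2}4\Big)-\frac{f_{\theta_x}(N_x)}n\Big].
\]

\emph{The mean.} At an active symbol let $G=\E f_{\theta_x}(N_x)/n$. By \eqref{eq:F},
\[
\tfrac1{14}\,y^2\min\{28t^3y^2/\mu^2,1\}\le G\le y^2\min\{28t^3y^2/\mu^2,1\}.
\]
We claim that
\begin{equation}\label{eq:gain}
R+\epsilon_x\big[t(y^2-\mu^2/4)-G\big]\ge t\mu^2/8+G/2 .
\end{equation}
Suppose that $\epsilon_x=1$. By Lemma~\ref{lem:point} it suffices to prove
\[
4(y-z)^2+ty^2\ge\tfrac38t\mu^2+\tfrac32G .
\]
If $y\ge2\mu$, then $z\le y/(2\sqrt2)$, so $4(y-z)^2\ge\frac32y^2\ge\frac32G$, while $ty^2\ge\frac38t\mu^2$. If $y\le2\mu$, then $\frac32G\le672t^3\mu^2\le0.07t\mu^2$, while the left side is at least $\frac{4t}{4+t}z^2\ge0.45t\mu^2$.

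Suppose that $\epsilon_x=-1$. Now it suffices to prove $\mu y+G/2\ge ty^2$. If $y\le\mu/t$, the first term is enough. If $y>\mu/t$, then $G/2\ge\frac1{28}y^2\min\{28t,1\}=ty^2$. This proves \eqref{eq:gain}.

A lopsided symbol that is not active has $R\ge0$ and $(a-b)^2\le\mu^2<28t^3/(nL)$. By \eqref{eq:kK}, for large $C_0$ these symbols contribute at most $h\le\Delta^2/2$ to $\sum_x(a-b)^2$. A symbol that is not lopsided has $R\ge t(a-b)^2/8$. Let $\Gamma$ be the sum of $G$ over the active symbols. Combining these facts with \eqref{eq:mean} and \eqref{eq:gain}, we obtain under $H_0$
\[
\E T\ \ge\ D_1-\gc D_0+\frac{t\Delta^2}{16}+\frac\Gamma2\ \overset{(a)}{\ge}\ \frac{t\Delta^2}{32}+\frac\Gamma2 .
\]
Step $(a)$ uses $D_1-\gc D_0\ge-tD_0/64$ and \eqref{eq:D0}.

\emph{The fluctuations.} Up to a constant, $T$ is the difference of $\sum_x(w+t\epsilon_x)N_x/n$ and $\sum_{x\text{ active}}\epsilon_xf_{\theta_x}(N_x)/n$. Since $|w|>1$ at active symbols, we have $|w+t\epsilon_x|\le\min\{4,2|w|\}$ everywhere, and \eqref{eq:var} shows that the active symbols have total probability at most $100\Delta^2$. Separate the two sums by the Cauchy--Schwarz inequality, and apply \eqref{eq:lip} to the first and \eqref{eq:mgf} to the second. For $0\le s\le n/(8\Lambda)$ this gives
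\[
\ln\Pr(T\le0)\le\ln\E e^{-sT}\le-s\Big(\frac{t\Delta^2}{32}+\frac\Gamma2\Big)+\frac{Cs^2}n\big(\Delta^2+\Lambda^2\Gamma\big).
\]
Choose $s=cn\Lambda^{-2}$ with a small constant $c$. The coefficient of $\Gamma$ is then negative. Since $\Lambda^{-2}\le t$, the right side is at most $-st\Delta^2/64$. Finally,
\[
st\Delta^2\ge2cC_0\,d\,t^4K^{4/5}\ge2cC_0d,
\]
so the error is at most $\delta/2$ when $C_0$ is large.
\end{proof}

\subsection{A test for every slack factor}
\begin{proposition}\label{prop:far}
For every $\gamma>1$, we have $m^*\lesssim dK/(h\rho^2)$.
\end{proposition}
\begin{proof}
Under $H_0$, \eqref{eq:margin} with $\beta=1$ gives $\langle y,a-b\rangle=\frac12(D_1-D_0)\ge\rho\Delta^2/8$. We estimate this inner product.

Given the counts, draw independent $Y_x\ge0$ such that $Y_x^2$ is chi-squared with $2N_x+1$ degrees of freedom. By the classical Poisson mixture representation of the noncentral chi-squared law, $(Y_x)_x$ is distributed as $(|\sqrt{2n}\,y(x)+W_x|)_x$ with independent standard Gaussians $W_x$. Let $\Omega=\sqrt{\ln K}$ and
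\[
\psi(u)=\frac2\pi\int_0^\Omega\frac{1-e^{\omega^2/2}\cos\omega u}{\omega^2}\,\mathrm d\omega,\qquad
T=\frac1{\sqrt{2n}}\sum_x(a-b)\,\psi(Y_x).
\]
The function $\psi$ is even, and for $u\ge0$
\[
\E\psi(u+W_x)=\frac2\pi\int_0^\Omega\frac{1-\cos\omega u}{\omega^2}\,\mathrm d\omega\in\Big[u-\frac4{\pi\Omega},\,u\Big],
\]
because the same expression with $\Omega=\infty$ equals $u$. By the Cauchy--Schwarz inequality and \eqref{eq:kK},
\[
|\E T-\langle y,a-b\rangle|\le\frac{C\Delta\sqrt k}{\Omega\sqrt n}\le C\Delta\sqrt{dK/n}.
\]
Next, $\psi'(u)=\frac2\pi\int_0^\Omega e^{\omega^2/2}\,\omega^{-1}\sin\omega u\,\mathrm d\omega$. The second mean value theorem and the boundedness of the sine integral give $|\psi'|\le Ce^{\Omega^2/2}=C\sqrt K$. So $T$ is distributed as a $C\Delta\sqrt{K/n}$-Lipschitz function of $(W_x)_x$. By Gaussian concentration, $|T-\E T|\le C\Delta\sqrt{dK/n}$ with probability at least $1-\delta/2$. When $n$ is a large constant times $dK/(h\rho^2)$, the two deviations add up to less than $\rho\Delta^2/8$.
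\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Proposition~\ref{prop:linear} covers the third range of $\gamma$. In the first two ranges $\Phi\asymp t^3K/\rho^2$, where $t=\max\{64(\gc-\gamma),K^{-1/5}\}$. Apply Proposition~\ref{prop:near} if $t\le\frac1{100}$, and Proposition~\ref{prop:far} otherwise.
\end{proof}

\section{Lower Bound on $m^*$}\label{sec:lower}
The proof has four steps.
\begin{enumerate}
\item We fix $p_0,p_1$ and describe perturbations for which membership in a hypothesis follows from the sign of a sum.
\item We construct a nearly flat random weight and a spiky random weight with many equal moments.
\item We use these weights in $d$ independent blocks and show that a test can hardly tell which side is the flat one.
\item We choose the parameters for each range of $\gamma$.
\end{enumerate}

\subsection{The model class and its perturbations}
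Let $2J+1\le k$. We use a symbol $\star$ and symbols $(i,j)$ with $i\in[J]$ and $j\in\{0,1\}$. Any other symbols have mass zero. Put
\begin{equation}\label{eq:class}
p_j(\star)=1-h,\qquad p_j(i,j)=h/J,\qquad p_j(i,1-j)=0 .
\end{equation}
Then $H^2(p_0,p_1)=h$. Given weights $U_i,V_i\ge0$, define measures $q_0,q_1$ by
\[
q_j(\star)=1-h,\qquad q_j(i,j)=\rho^2U_ih/J,\qquad q_j(i,1-j)=\rho^2V_ih/J .
\]
Their common total mass $Q$ is at least $\frac12$. Let
\[
Z(U,V)=2\sqrt U-\tfrac2\gamma\sqrt V-1-\rho^2(U+V).
\]

\begin{lemma}\label{lem:member}
If $\sum_iZ(U_i,V_i)\ge0$, then $q_j/Q$ satisfies $H_j$ for $j=0,1$.
\end{lemma}
\begin{proof}
By symmetry take $j=0$. Expanding the squares and using $\gamma\rho=\gamma-1$,
\[
\|\sqrt{q_0}-b\|^2-\gamma\|\sqrt{q_0}-a\|^2=\frac{h(\gamma-1)}J\sum_iZ(U_i,V_i)\ge0 .
\]
Hence $2\langle\sqrt{q_0},\gamma a-b\rangle\ge(\gamma-1)(1+Q)\ge2(\gamma-1)\sqrt Q$. Dividing by $2\sqrt Q$ gives $\langle\sqrt{q_0/Q},\gamma a-b\rangle\ge\gamma-1$, which is the condition $H_0$.
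\end{proof}

As a first application take $J=1$, $U_1=1$ and $V_1=0$, so that $Z=1-\rho^2>0$. Both resulting distributions give $\star$ the same mass $1-\eta$, with $\eta\le\min\{2h\rho^2,\frac12\}$. Considering the event that all $m$ samples equal $\star$, we see that every test has error at least $\frac12(1-\eta)^m\ge\frac12\,4^{-\eta m}$. Since $\ln(1/(2\delta))\gtrsim d$, it follows that for all $\gamma>1$
\begin{equation}\label{eq:base}
m^*\gtrsim\frac d{h\rho^2}.
\end{equation}

\subsection{Flat and spiky weights with equal moments}
\begin{lemma}\label{lem:prior}
Let $0<t<1$ and let $L\ge1$ be an integer. There are random variables $U,V$ with values in $[0,5L^2/t^3]$ whose moments agree up to order $L+1$, such that
\[
\E U=\E V=1,\qquad \E\sqrt U\ge1-t/2,\qquad \E\sqrt V\le t,\qquad \E U^2=\E V^2\le4L^2/t^2 .
\]
\end{lemma}
\begin{proof}
Let $P$ be the Chebyshev polynomial of degree $L$ for the interval $[t^{-2},\,t^{-2}+4L^2t^{-3}]$. Let $\xi_0<\dots<\xi_L$ be its extremal points in this interval, and choose the sign so that $P(\xi_j)=(-1)^j$. The point $1$ lies to the left of the interval. Using $\operatorname{arccosh}(1+u)\le\sqrt{2u}$,
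\[
P(1)=\cosh\Big(L\operatorname{arccosh}\Big(1+\frac{t^{-2}-1}{2L^2t^{-3}}\Big)\Big)\le\cosh\sqrt t\le1+t .
\]
Let $\ell_0,\dots,\ell_L$ be the Lagrange basis polynomials for these nodes. Let $\nu=\nu_+-\nu_-$ be the signed measure with mass $\ell_j(1)$ at $\xi_j$. Every polynomial of degree at most $L$ has $\nu$-integral equal to its value at $1$. In particular, $\nu$ has total mass one. The sign of $\ell_j(1)$ is $(-1)^j$, so $\sum_j|\ell_j(1)|=P(1)$. Hence $\nu_-$ has mass at most $t/2$.

Let $Y$ have law proportional to $\nu_+$. Let $X$ have law proportional to the sum of $\nu_-$ and a unit mass at $1$. The two normalizing constants are equal, so $X$ and $Y$ have equal moments up to order $L$. Both take values in $[1,5L^2/t^3]$. Moreover $Y\ge t^{-2}$ and $\Pr(X\ne1)\le t/2$.

Given $X$, let $U=X$ with probability $1/X$ and $U=0$ otherwise. Define $V$ from $Y$ in the same way. Then $\E U^s=\E X^{s-1}$ and $\E V^s=\E Y^{s-1}$ for all $s>0$. All the claims follow, the last one from $\E X\le1+\frac t2\cdot5L^2/t^3$.
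\end{proof}

\subsection{Indistinguishability}
Put $\zeta=1-2\rho^2$. Since $1-1/\gc=1/\sqrt2$,
\begin{equation}\label{eq:zeta}
\zeta=(\gc-\gamma)\,\frac{\sqrt2\,(1+\sqrt2\rho)}{\gamma\gc},
\end{equation}
and the last fraction lies in $[\frac1{13},1]$ for $1<\gamma\le5$. For the weights of Lemma~\ref{lem:prior}, the mean of $Z$ is $\zeta-O(t)$, which can be positive only below $\gc$. To go further we shrink the spiky weights by a factor $1-\sigma$, at the price of revealing a little information.

\begin{proposition}\label{prop:lower}
There is a universal constant $K_0\ge20^5$ with the following property. If $K\ge K_0$, $\frac1{52}K^{-1/5}\le t\le\frac14$, $0\le\sigma\le1$ and $\zeta+\rho^2\sigma\ge4t$, then
\[
m^*\gtrsim\frac d{h\rho^2}\min\{t^3K,\sigma^{-2}\},
\]
where $\sigma^{-2}=\infty$ if $\sigma=0$.
\end{proposition}
\begin{proof}
Let $r=\lfloor(k-1)/(2d)\rfloor$, $J=rd$ and $L=\lceil2\ln r\rceil$. For large $K_0$ we have $\kappa=k/d$ and $\kappa/4\le r\le\kappa$. Split $[J]$ into $d$ blocks of size $r$. Take independent $U,V$ from Lemma~\ref{lem:prior}, put $V'=(1-\sigma)V$, and let the pairs $(U_i,V_i)$ be independent copies of $(U,V')$.

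\emph{Membership.} By Lemma~\ref{lem:prior},
\[
\E Z(U,V')\ge(2-t)-2t-1-\rho^2(2-\sigma)=\zeta+\rho^2\sigma-3t\ge t,
\]
and $\E Z(U,V')^2\le CL^2/t^2$. Call a block good if the sum of $Z(U_i,V_i)$ over it is nonnegative. By Chebyshev's inequality, a block fails to be good with probability at most
\[
\frac{CL^2}{rt^4}\le\frac{C(\ln\kappa)^2}{\kappa^{1/5}}\le\frac1{400}
\]
when $K_0$ is large. We condition every block on being good. The blocks remain independent, and by Lemma~\ref{lem:member} the distribution $q_j/Q$ then always satisfies $H_j$.

\emph{One block.} For a small constant $c_0$ let
\[
n=\frac{c_0d}{h\rho^2}\min\{t^3K,\sigma^{-2}\},\qquad
\lambda=\frac{n\rho^2h}J=\frac{c_0}r\min\{t^3K,\sigma^{-2}\}.
\]
In experiment $j$ we draw the weights and then observe independent counts $N_x\sim\Pois(nq_j(x))$. For a random weight $W$, let $\Pi_W$ be the corresponding mixture of the laws $\Pois(\lambda W)$. Before conditioning, the counts of a block have law $(\Pi_U\otimes\Pi_{V'})^{\otimes r}$ in one experiment and $(\Pi_{V'}\otimes\Pi_U)^{\otimes r}$ in the other.

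Both $\lambda U$ and $\lambda V$ are at most $M=5c_0KL^2/r$. Since $KL/r\le C$, we have $M\le L/(2e^2)$ for small $c_0$. In the expansion
\[
\Pi_U(i)=\sum_{l\ge0}\frac{(-1)^l\,\E(\lambda U)^{i+l}}{i!\,l!},
\]
the terms with $i+l\le L$ do not change when $U$ is replaced by $V$. Therefore
\[
TV(\Pi_U,\Pi_V)\le\sum_{s>L}\frac{(2M)^s}{s!}\le\sum_{s>L}e^{-s}\le r^{-2}.
\]
Next, $H^2(\Pois(u),\Pois(u'))\le\frac12(\sqrt u-\sqrt{u'})^2$. Joint convexity and $\E V=1$ thus give $H^2(\Pi_V,\Pi_{V'})\le\lambda\sigma^2/2$. By the triangle inequality, $H^2(\Pi_U,\Pi_{V'})\le2r^{-2}+\lambda\sigma^2$. The two laws of a block are consequently at squared Hellinger distance at most $4/r+2c_0$. For small $c_0$ and large $K_0$, their total variation distance is at most $\frac1{200}$. Conditioning on a good block moves each law by at most $\frac1{400}$. After conditioning, the distance is therefore at most $\frac1{100}$.

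\emph{All blocks.} Let $\mathcal D_0,\mathcal D_1$ be the laws of all the counts in the two conditioned experiments. The count of $\star$ is independent of the others and has the same law in both. Hence $TV(\mathcal D_0,\mathcal D_1)\le d/100$. Since $1-H^2$ is multiplicative over products, also $1-H^2(\mathcal D_0,\mathcal D_1)\ge0.99^d$. By Le Cam's inequality $1-TV\ge\frac12(1-H^2)^2$, any rule for guessing $j$ has average error at least
\begin{equation}\label{eq:lecam}
\frac{1-TV(\mathcal D_0,\mathcal D_1)}2\ge\max\Big\{\frac12\Big(1-\frac d{100}\Big),\ \frac{0.99^{2d}}4\Big\}>\frac{5\delta}4 .
\end{equation}
For the last step, use the first term and $\delta\le\frac13$ if $d\le10$, and the second term and $\delta<e^{1-d}$ if $d>10$.

If $n<32d$, the proposition follows from \eqref{eq:base}. Otherwise, suppose that the class \eqref{eq:class} has a test with $m\le n/4$ samples and error at most $\delta$. List the observed symbols, with multiplicity, in uniformly random order. Given the weights, this produces $\Pois(nQ)$ i.i.d.\ samples from $q_j/Q$. Since $Q\ge\frac12$, there are fewer than $m$ of them with probability at most $e^{-n/16}\le e^{-2d}\le\delta/4$. Running the test on the first $m$ samples therefore identifies $j$ with error at most $5\delta/4$. This contradicts \eqref{eq:lecam}, so $m^*>n/4$.
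\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $K<K_0$ or $\gamma\ge\gc+\frac1{20}$, then $\Phi\lesssim\rho^{-2}$, and \eqref{eq:base} suffices. Assume that neither holds.

If $\gamma<\gc-K^{-1/5}$, take $\sigma=0$ and $t=\zeta/4$. By \eqref{eq:zeta}, Proposition~\ref{prop:lower} applies, and it gives $m^*\gtrsim d(\gc-\gamma)^3K/(h\rho^2)$. Since $\rho\le\gamma-1$, this is the required bound.

Otherwise take $t=\max\{\gamma-\gc,K^{-1/5}\}\le\frac1{20}$ and $\sigma=20t$. Here $\rho^2\ge\frac14$, and $\zeta\ge-t$ by \eqref{eq:zeta}, so $\zeta+\rho^2\sigma\ge4t$. Since $t^5K\ge1$, Proposition~\ref{prop:lower} gives $m^*\gtrsim d/(ht^2)\asymp d\Phi/h$.
\end{proof}

\subsection{What happens on a continuous domain?}
\begin{corollary}\label{cor:infinite}
Every class $\{p_0,p_1\}$ is $\gamma$-robustly testable when $\gamma>2+\sqrt2$. The class consisting of the uniform distributions on $[0,2]$ and on $[1,3]$ is not $\gamma$-robustly testable for any $1<\gamma\le2+\sqrt2$.
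\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:linear}. For the second it suffices to treat $\gamma=\gc$, since decreasing $\gamma$ enlarges both hypotheses. Take $h=\frac12$ in \eqref{eq:class}. Replace $\star$ by a uniform point of $[1,2]$. Replace $(i,0)$ and $(i,1)$ by uniform points of the $i$th of $J$ equal subintervals of $[0,1]$ and $[2,3]$, respectively. This map preserves Hellinger distances and sends \eqref{eq:class} to the stated class. A test for that class with $m$ samples and error $\frac13$ therefore gives one for \eqref{eq:class}, for every $J$. The proof of Proposition~\ref{prop:lower}, with $t=K^{-1/5}$ and $\sigma=20t$, then forces $m\gtrsim(k/\ln k)^{2/5}$ for all large $k$, which is impossible.
\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} also gives the best slack factor available from a given number of samples. Fix $h$, $\delta$ and $\beta>0$, and let $m=\lceil k^\beta\rceil$ with $k\to\infty$. The best slack factor is $\gc+\Theta(m^{-1/2})$ if $\beta<\frac25$. It is $\gc-\Theta((m\ln k/k)^{1/3})$ if $\frac25\le\beta<1$, and $1+\Theta(\sqrt{k/(m\ln k)})$ if $\beta\ge1$.

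We have not optimized the constants, and we do not know whether the normalized sample complexity has a limit inside the window. Our lower bound concerns the worst pair at a given distance. A characterization for each individual pair would be a natural next step, as would the corresponding tradeoff for the symmetric $\chi^2$ distance considered in~\cite{mbs}.

\end{document}
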